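\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\stops}{\mathrm{stops}}
\newcommand{\Non}{\mathrm{Non}}
\newcommand{\Unq}{\mathrm{Unq}}
\newcommand{\attacks}{\mathcal{H}}
\newcommand{\blocker}{\mathrm{b}}
\newcommand{\weakest}{\mathrm{W}}
\newcommand{\strongest}{\mathrm{S}}
\newcommand{\ach}{\Vdash}

\title{By Indirections:\\ A Short Proof of the Weakest-Trust Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
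Fix a protocol, a situation, a security goal, and a finite set of candidate
assumptions about keys, values, and channels. Mittal and Thakkar showed that
the minimal sufficient sets of assumptions are the minimal hitting sets of the
minimal attacks, and that the two families determine each other. They also
showed that there is exactly one such set if and only if each minimal attack
is stopped by exactly one assumption, and that the answer is always unique
among either/or assumptions. We prove all of this from one observation: the
goal fails when a set of assumptions is withheld exactly when some attack
violates no assumption outside that set. The proof invokes no outside result,
and the uniqueness criterion no longer passes through blocker duality. The
argument that replaces duality gives more: a minimal attack with $r$ stopping
assumptions forces at least $r$ weakest trusts. The combinatorial ideas are
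classical. Our contribution is the shorter route.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\begin{quote}
\emph{By indirections find directions out.}\\
\hspace*{\fill}Shakespeare, \emph{Hamlet}, Act~2, Scene~1
\end{quote}

Polonius wants to know how his son is living in Paris, and he instructs his
servant to approach the matter sideways. A protocol designer can do the same.
The designer wants to know what must be trusted, but it is easier to ask what
may be left untrusted. Withholding some assumptions is unsafe precisely when
an attack can succeed by violating only those.

Rowe, Guttman, and Liskov raised the problem of finding the weakest hypotheses
under which a protocol meets a goal \cite[Section~6.4]{rowe}. Mittal and
Thakkar \cite{mt} solved it for hypotheses drawn from a finite set $U$ of
assumptions about keys, values, and channels. In their terms, a subset of $U$
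is a \emph{trust}, and the assumptions that an attack violates form its
\emph{stopping set}. Their main result is listed at the end of
\cite[Section~2]{mt}. It relates the family $\weakest$ of minimal sufficient
trusts to the family $\attacks$ of minimal stopping sets. This paper gives a
simpler proof of that result, in the same setting and at full strength.

\paragraph{The argument.}
We ask one question throughout: does the trust $U \setminus E$ suffice? It
does unless $E$ contains a stopping set. Asked about the complement of a given
trust, the question yields $\weakest$ from $\attacks$. Asked about a set that
meets every member of $\weakest$, it yields $\attacks$ from $\weakest$. Asked
about a minimal attack with one element removed, it yields the uniqueness
criterion.

\paragraph{Why duality is not needed for uniqueness.}
Withhold exactly the stopping set of a minimal attack, so that the goal fails.
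Now give back any one of the withheld assumptions. By minimality, the goal
holds again. Each choice leads to a different weakest trust, so two choices
already rule out uniqueness. The proof in \cite{mt} instead establishes a
refinement lemma for set families, deduces that the blocker is an involution,
and applies the involution to a one-member family.

\paragraph{What is new.}
The theorem is Mittal and Thakkar's. Taking complements and restoring one
element are standard devices for set families \cite{edmonds,berge}. Even our
one lemma appears in \cite{mt}, as a late consequence used to count verifier
queries. We observe that it holds by definition and that, placed first, it
makes the intermediate results unnecessary. Section~\ref{sec:related} compares
the two proofs part by part.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A short proof} (Section~\ref{sec:proof}). For finite $U$,
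  Theorem~\ref{thm:main} gives the whole main result of \cite{mt}, together
  with the bound $|\weakest| \ge |E|$ for every $E \in \attacks$.
\item \emph{Two consequences} (Section~\ref{sec:consequences}). If every trust
  has a strongest goal, as \cite{mt} also assumes for this purpose, the Galois
  connection follows from the theorem. The lemma alone gives a test for a
  least sufficient trust that is valid for infinite $U$ too. For finite $U$,
  the test takes $|U|+1$ yes/no verdicts.
\end{enumerate}

\section{An Example: Giving One Assumption Back}
\label{sec:example}

We borrow two protocols and their attacks from \cite[Section~2]{mt}, for
illustration only. In both, $B$ sends a challenge $N$ and wants evidence that
$A$ answered it recently. We write a key for the assumption that it is
uncompromised, and $N$ for the assumption that the challenge is fresh.

In the first protocol, $A$ encrypts its answer under $k_1$ and then under
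$k_2$, and $U = \{k_1, k_2, N\}$. The minimal attacks are a forgery, with
stopping set $\{k_1, k_2\}$, and a replay, with stopping set $\{N\}$.
Withholding $\{k_1, k_2\}$ admits the forgery. If we give back $k_1$, only
$\{k_2\}$ is withheld, and no stopping set fits inside it. So $\{k_1, N\}$
suffices. Giving back $k_2$ shows in the same way that $\{k_2, N\}$ suffices.
These are the two weakest trusts.

In the second protocol, $A$ signs its answer, and $U = \{sk_A, sk_B, N\}$.
The minimal attacks are $\{sk_A\}$ and $\{N\}$. A run with two forged
signatures has the larger stopping set $\{sk_A, sk_B\}$. If we withhold that
set and give back $sk_B$, the goal still fails, because $\{sk_A\}$ remains
withheld. Thus, giving back one assumption is guaranteed to work only for
\emph{minimal} attacks.

\section{Background: Runs, Trusts, and Attacks}
\label{sec:background}

We use the definitions of \cite{mt} and none of its results. Fix a protocol
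$\Pi$. A \emph{run} is a pair $x = (\mathcal{B}, \eta)$, where $\mathcal{B}$
is a bundle of $\Pi$, that is, a finite execution in the strand-space model
\cite{thayer}, and $\eta$ assigns nodes and values to variables. Fix also a
\emph{situation} $\sigma$, a formula describing the runs of interest. A
\emph{goal} $\chi$ is a finite disjunction of existentially quantified
conjunctions of atomic formulas. Each run either satisfies these formulas or
does not.

The set $U$ of \emph{candidate assumptions} is finite, except in
Section~\ref{sec:test}. Its members are of two kinds. An \emph{origination
atom}, $\Non(v)$ or $\Unq(v)$, says that $v$ originates nowhere or exactly
once. A run \emph{violates} it if it is false in that run. A \emph{channel
atom}, $\mathrm{auth}(c)$ or $\mathrm{conf}(c)$, forbids a fixed set of
adversary capabilities, such as injecting on $c$ or reading from $c$. A run
\emph{violates} it if some edge of its bundle uses one of those capabilities.
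This covers both readings of channels in \cite[Definition~4.1]{mt}.

\begin{definition}[Sufficient trusts {\cite[Definition~4.4]{mt}}]
\label{def:suff}
A \emph{trust} is a set $\tau \subseteq U$. It \emph{suffices}, written
$\tau \ach \chi$, if $\chi$ holds in every run that satisfies $\sigma$,
satisfies the origination atoms of $\tau$, and uses no capability forbidden by
a channel atom of $\tau$. Otherwise it \emph{fails}. The \emph{weakest trusts}
are the sufficient trusts that are minimal under inclusion. They form the
family $\weakest = \weakest(\chi)$.
\end{definition}

\begin{definition}[Attacks {\cite[Definition~6.1]{mt}}]
\label{def:attacks}
An \emph{attack} is a run $x$ that satisfies $\sigma$ but not $\chi$. The set
$\stops(x)$ of atoms of $U$ that an attack $x$ violates is a \emph{stopping
set}. The \emph{minimal attacks} are the stopping sets that are minimal under
inclusion. They form the family $\attacks = \attacks(\chi)$.
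\end{definition}

For a family $\mathcal{F}$ of subsets of $U$, the \emph{blocker}
$\blocker(\mathcal{F})$ consists of the minimal subsets of $U$ that meet every
member of $\mathcal{F}$.

\begin{definition}[Either/or trusts {\cite[Section~5]{mt}}]
\label{def:either}
An \emph{either/or trust} is a family $M$ of trusts, none containing another,
read as the formula $\bigvee_{T \in M} \bigwedge_{a \in T} a$. It
\emph{suffices}, written $M \ach \chi$, if each of its members does. We write
$M \le M'$, and read it as ``$M$ assumes no more than $M'$'', if each member
of $M'$ contains a member of $M$.
\end{definition}

The relation $\le$ is reflexive and transitive. It is also antisymmetric. If
$M \le M' \le M$ and $T \in M$, then $T \supseteq T' \supseteq T''$ for some
$T' \in M'$ and $T'' \in M$, which forces $T = T'' = T' \in M'$. So
$M \subseteq M'$, and symmetrically $M' \subseteq M$.

\section{Weakest Trust from Withheld Assumptions}
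\label{sec:proof}

Everything we need to know about protocols is in the following lemma.

\begin{lemma}[Withholding]
\label{lem:withhold}
For $E \subseteq U$, the trust $U \setminus E$ fails if and only if $E$
contains a stopping set.
\end{lemma}

\begin{proof}
By Definition~\ref{def:suff}, $U \setminus E$ fails exactly when some attack
satisfies every origination atom outside $E$ and uses no capability forbidden
by a channel atom outside $E$. This says that every atom the attack violates
lies in $E$.
\end{proof}

\begin{theorem}[The weakest trust]
\label{thm:main}
For every protocol, situation, goal, and finite set $U$ of candidate
assumptions, the following hold.
\begin{enumerate}
\item[(a)] A trust suffices iff it meets every member of $\attacks$, iff it
  contains a member of $\weakest$. Moreover, $\weakest = \blocker(\attacks)$.
\item[(b)] $\attacks = \blocker(\weakest)$.
\item[(c)] $|\weakest| \ge |E|$ for every $E \in \attacks$. Moreover,
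  \begin{itemize}
  \item $|\weakest| = 0$ iff $\emptyset \in \attacks$;
  \item $|\weakest| = 1$ iff every member of $\attacks$ is a singleton, and
    then $\weakest = \{\bigcup \attacks\}$;
  \item $|\weakest| \ge 2$ iff some member of $\attacks$ has at least two
    elements.
  \end{itemize}
\item[(d)] An either/or trust $M$ suffices iff $\weakest \le M$. Hence,
  $\weakest$ is the unique weakest sufficient either/or trust.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:withhold} to three choices of the withheld set.

\emph{(a) Withhold the complement.} By the lemma with $E = U \setminus \tau$,
a trust $\tau$ suffices iff it meets every stopping set. As $U$ is finite,
this is the same as meeting every minimal one. The minimal such $\tau$ form
$\blocker(\attacks)$, so $\weakest = \blocker(\attacks)$. By finiteness again,
the sets that meet every member of $\attacks$ are the supersets of the minimal
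such sets.

\emph{(b) Withhold a hitting set.} By (a) and the lemma,
\begin{align*}
E \text{ meets every member of } \weakest
&\iff U \setminus E \text{ contains no member of } \weakest\\
&\iff U \setminus E \text{ fails}
 \iff E \text{ contains a stopping set}.
\end{align*}
The minimal sets with the first property form $\blocker(\weakest)$, and those
with the last form $\attacks$.

\emph{(c) Withhold a minimal attack and give one atom back.} Let
$a \in E \in \attacks$. Since $E \setminus \{a\}$ contains no stopping set,
$(U \setminus E) \cup \{a\}$ suffices, and so contains some
$T_a \in \weakest$. This $T_a$ must meet $E$, so $T_a \cap E = \{a\}$. The
$T_a$ are therefore distinct, and $|\weakest| \ge |E|$.

If $\emptyset \in \attacks$, then (a) gives $\weakest = \emptyset$. If all
members of $\attacks$ are singletons, then (a) gives
$\weakest = \{\bigcup \attacks\}$. If some member has at least two elements,
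then the bound gives $|\weakest| \ge 2$. The three cases are exhaustive and
their conclusions exclude one another, so the three converses hold as well.

\emph{(d) Read (a) for each disjunct.} By (a), every member of $M$ suffices
iff every member of $M$ contains a member of $\weakest$. This is the
definition of $\weakest \le M$.
\end{proof}

\paragraph{The theorem in formulas.}
Part (a) says that
\[
\bigwedge_{E \in \attacks}\ \bigvee_{a \in E} a
\qquad\text{and}\qquad
\bigvee_{T \in \weakest}\ \bigwedge_{a \in T} a
\]
define the same monotone Boolean function on $U$, true exactly on the
sufficient trusts. Its prime implicants are its minimal true sets, which are
the members of $\weakest$. No other either/or trust $M$ defines this function.
Indeed, if $\tau \ach \chi \iff M \le \{\tau\}$ for all $\tau$, then taking
$\tau \in M$ gives $\weakest \le M$, and taking $\tau \in \weakest$ gives
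$M \le \weakest$. In particular, one conjunction of atoms of $U$ defines the
function exactly when $|\weakest| = 1$. With these readings,
Theorem~\ref{thm:main} covers all four items of the main result of \cite{mt}.

\section{What Follows from the Proof}
\label{sec:consequences}

Neither result in this section is used above.

\subsection{The Galois Connection}

Theorem~5.5 of \cite{mt} also says that $\weakest$ is a left adjoint, provided
strongest goals exist. Write $\chi \le \chi'$ if $\chi'$ implies $\chi$ in
every run of $\Pi$, and identify equivalent goals. A \emph{strongest goal}
$\strongest(\tau)$ for a trust $\tau$ is a greatest $\chi$ with
$\tau \ach \chi$.

\begin{corollary}[Adjunction]
\label{cor:galois}
Let $U$ be finite, and suppose that every trust has a strongest goal. For an
either/or trust $M$, let $\strongest(M)$ be the disjunction of the formulas
$\strongest(T)$, $T \in M$. Then
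\[
\weakest(\chi) \le M \iff M \ach \chi \iff \chi \le \strongest(M).
\]
Consequently, both maps are monotone, $\weakest$ preserves existing joins,
$\strongest$ preserves meets, $\weakest\strongest$ is a kernel operator, and
$\strongest\weakest$ is a closure operator.
\end{corollary}

\begin{proof}
The first equivalence is Theorem~\ref{thm:main}(d). For the second,
$T \ach \chi$ iff $\strongest(T)$ implies $\chi$, and a disjunction implies
$\chi$ iff each disjunct does.

The consequences hold for any adjunction \cite{birkhoff}, as follows. Taking
$M = \weakest(\chi)$ gives $\chi \le \strongest\weakest(\chi)$, and taking
$\chi = \strongest(M)$ gives $\weakest\strongest(M) \le M$. If
$\chi \le \chi'$, then $\chi \le \strongest\weakest(\chi')$, so
$\weakest(\chi) \le \weakest(\chi')$. Dually, $\strongest$ is monotone. The
two inequalities now give $\weakest\strongest\weakest = \weakest$, so both
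composites are idempotent. If $\chi$ is the join of goals $\chi_i$, then
$\weakest(\chi) \le M$ iff all $\chi_i \le \strongest(M)$, iff all
$\weakest(\chi_i) \le M$. Thus, $\weakest$ preserves the join. The case of
meets is dual.
\end{proof}

\subsection{Testing Uniqueness by Leaving One Out}
\label{sec:test}

Lemma~\ref{lem:withhold} does not use finiteness. Withholding one atom at a
time therefore settles uniqueness even where minimal attacks need not exist.

\begin{proposition}[Leave one out]
\label{prop:core}
Let $U$ have any cardinality, with all subsets of $U$ as trusts, and put
$K = \{a \in U : U \setminus \{a\} \text{ fails}\}$. The following are
equivalent:
\begin{enumerate}
\item[(1)] some sufficient trust is contained in every sufficient trust;
\item[(2)] $K$ suffices;
\item[(3)] every stopping set contains a one-element stopping set.
\end{enumerate}
When they hold, the trust in (1) is $K$.
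\end{proposition}

\begin{proof}
By the lemma, a trust suffices iff it meets every stopping set. Hence, some
sufficient trust omits $a$ iff $U \setminus \{a\}$ suffices. So $K$ is the
intersection of the sufficient trusts, taken to be $U$ if there are none. This
proves that (1) and (2) are equivalent, and it identifies the trust in (1). If
$\emptyset$ is a stopping set, then (2) and (3) are both false. Otherwise, the
lemma gives $K = \{a : \{a\} \text{ is a stopping set}\}$, and (3) says that
$K$ meets every stopping set.
\end{proof}

For finite $U$, a verifier that decides sufficiency finds $K$ with $|U|$
verdicts and tests it with one more. It need not return any attacks.

\section{Scope and Limitations}
\label{sec:limits}

Theorem~\ref{thm:main} has the scope of the result in \cite{mt}. The situation
is fixed, and only the atoms of a finite set $U$ vary. We do not answer the
question of \cite{rowe} for arbitrary hypotheses. The monotonicity and
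separability assumptions of \cite{mt} hold here because
Definition~\ref{def:suff} imposes one condition per atom on a fixed run. An
assumption language without that feature would need its own proof of
Lemma~\ref{lem:withhold}.

Only Corollary~\ref{cor:galois} assumes that strongest goals exist. Mittal and
Thakkar obtain them by assuming that shape analysis terminates and that its
characterisation extends to channel atoms. We offer no new proofs of their
results on composition, on the search loop, or on complexity.

\section{Related Work}
\label{sec:related}

\subsection{The Original Proof}

The proof in \cite{mt} is the only earlier proof of the protocol theorem that
we know. Table~\ref{tab:compare} sets it beside ours. Parts (a) and (d) follow
the original reasoning, with the separate lemmas absorbed into
Lemma~\ref{lem:withhold}. The route changes in parts (b) and (c). In (b), the
general theory of blockers is replaced by one chain of equivalences. In (c),
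we exhibit the distinct weakest trusts, so the criterion is independent of (b)
and needs no separate argument for its converse. Mittal and Thakkar take a
complement inside their Lemma~6.5. They derive the equivalence of our lemma,
for minimal attacks, from their Proposition~6.3 while proving their
Theorem~8.6.

\begin{table}[ht]
\caption{What each part of Theorem~\ref{thm:main} rests on. Numbers in the
middle column refer to \cite{mt}.}
\label{tab:compare}
\centering
\small
\begin{tabular}{l p{6.2cm} p{4cm}}
\toprule
part & in \cite{mt} & here\\
\midrule
(a) hitting sets & monotonicity (4.6), separability (6.2), hitting (6.3)
  & Lemma~\ref{lem:withhold}\\
(b) duality & (a), refinement (6.5), involution (6.6)
  & (a), Lemma~\ref{lem:withhold}\\
(c) uniqueness & (a), refinement (6.5), involution (6.6), then both
  directions and a case analysis (6.7) & (a), Lemma~\ref{lem:withhold}\\
(d) either/or & monotonicity (4.6), the correspondence between antichains and
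  up-sets, completion (5.5) & (a)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Blockers, Diagnoses, and Cores}

Blocker duality is due to Isbell \cite{isbell} and to Edmonds and Fulkerson
\cite{edmonds}. Edmonds and Fulkerson describe a blocking pair by a partition
property: however the ground set is split in two, either the first part
contains a member of the first family or the second part contains a member of
the second, but not both. The chain in part (b) is this property for
$\weakest$ and $\attacks$. The sets $T_a$ in part (c) are an instance of a
standard fact about minimal transversals (see \cite{berge} for the theory):
each element of a member of a clutter is the only point that this member
shares with some member of the blocker. Part (a) parallels Reiter's
description of diagnoses as minimal hitting sets of conflicts \cite{reiter},
and either/or trusts form a disjunctive completion \cite{cousot}.

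The set $K$ of Proposition~\ref{prop:core} is also known in other fields. It
corresponds to the core in rough set theory, which Skowron and Rauszer read off
the one-element entries of a discernibility matrix \cite{skowron}, and to the
necessary clauses of an unsatisfiable formula \cite{kullmann}. We only
transfer that test to trusts.

\section{Conclusion}
\label{sec:conclusion}

Over a finite set of candidate assumptions, the weakest-trust theorem follows
from one test: a set of assumptions can be withheld exactly when it contains
no stopping set. Complementing the test gives the hitting-set description in
both directions. Applying it to a minimal attack with one atom removed shows
when the answer is unique. As Polonius advised, the direction is found
indirectly: we learn what a protocol must trust by asking what it can do
without.

\end{document}
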